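# The Price of a Large Embedding: Minimax Regret for Generator-Mediated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generator-mediated bandit, an agent picks a prompt, a generative model turns it into a random treatment, and the reward depends on an embedding of that treatment. Existing guarantees charge for every embedding coordinate, although a prompt library may steer only a few directions. We ask what the other coordinates cost when rewards are linear and the means of the $K$ prompts span an unknown $r$-dimensional subspace of $\mathbb R^d$. They cost nothing if either the generator or the reward is known. We show that they also cost nothing when the two are drawn from independent priors. In the worst case, however, they are expensive. With generator noise $\sigma_1$, reward noise $\sigma_2$, horizon $T$ and $r\le\sqrt{\min\{d,K\}}$, the minimax regret is, up to logarithmic factors,

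$$K+\sigma_1\sqrt{KT}+\sigma_2\sqrt{rT}+\sqrt{KT}\,\min\Big\{\sigma_1d^{1/4},\ \sigma_2,\ \sigma_2\sqrt{d/T}\Big\}.$$

The last term is an interaction between the two learning problems. It can raise the regret from $\sqrt T$, attainable when either one is already solved, to $T^{3/4}$.

## 1 Introduction

Adaptive interventions increasingly deliver content written by generative models. The agent controls only the prompt, but it sees the message that the user receives, and it can use that message to share information across prompts. Brooks et al. [2025] formalize this as the *generator-mediated bandit* and propose the Thompson sampler GAMBITTS [1]. With $C$ contexts and a reward linear in a $d$-dimensional embedding, they give the Bayesian regret bound

$$\widetilde{\mathcal O}\big(\sigma_1\sqrt{CKT}+\sigma_2d\sqrt T\big)\tag{1}$$

for its fully online version, `foGAMBITTS`. One term pays for learning the generator and the other for learning the reward.

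This bound improves on a standard bandit only when $d\ll\sqrt{CK}$, so it asks the analyst for a very small embedding. Their simulations show the danger of complying, since an embedding that misses the reward-relevant direction can do worse than no embedding. The safe course is to keep many coordinates. Most of them will then fluctuate from message to message without responding to the prompt. We ask what these coordinates cost, and whether the two costs in (1) still add once they are accounted for.

The answer depends on whether the directions that prompts move can be aligned with the direction that matters to the user. Independent priors on the generator and the reward, as used in [1], restrict such alignment. Yet prompts are written in order to move the reward. A good prompt may shift the embedding slightly along the unknown reward vector, and the agent must then detect that shift in $d$ noisy coordinates.

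Our contributions are: $(a)$ a proof that under independent priors `foGAMBITTS` satisfies (1) with $d$ replaced by the rank $r$, $(b)$ a contextual algorithm for which $d$ enters the worst-case regret, logarithms aside, only through a term that does not grow with $T$, $(c)$ a split-sample algorithm that pays only $d^{1/4}$, and $(d)$ a lower bound that matches the better of these two algorithms for a single context and $r\le\sqrt{\min\{d,K\}}$.

## 2 Related Work

Bandits in which actions work through an observed mediator have mostly been studied with known mediator distributions [2, 3]. Liu et al. [2024] bound the regret by the dimension of the span of these distributions, and show that the worst-case gain disappears when they are unknown [4]. Kallus [2018] and Zhao et al. [2024] treat actions as instruments, with confounding as the main obstacle [5, 6]. Lale et al. [2019] and Dasarathy et al. [2026] exploit hidden low rank in linear bandits [7, 8]. Their agents see noisy or masked features of all actions before choosing. Ours sees one treatment, after choosing, and we assume no eigengap.

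The closest work technically is that of Thuot et al. [2024] on clustering arms from $d$-dimensional bandit feedback [9]. They select representative arms, estimate squared distances by inner products of independent sample means, and prove a $\sqrt d$ lower bound with a Gaussian prior. We borrow all three ideas. Their problem has exact clusters and no reward. Ours requires testing distance to a noisily observed span, and the rewards supply further ways of finding a good arm. The exponent $1/4$ itself comes from Gaussian signal detection [10].

We also use split-sample instrumental variables [11], whose jackknife relatives Bibaut et al. [2024] apply to weak experiments [12]. Other ingredients are greedy selection by approximate linear dependence [13], semi-supervised estimation of means [14], the independent levels of Auer [2002] [15], and the analysis of posterior sampling by Russo and Van Roy [2014] [16]. To our knowledge, the interaction term and the dimension-free Bayesian bound are new.

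## 3 Problem Formulation and Notation

There are $C$ contexts and $K\ge2$ prompts, forming $M=CK\le T$ pairs. The context sequence is arbitrary but fixed in advance. At time $t$, the agent sees $x_t$ and chooses $A_t$, which determines the pair $i_t=(x_t,A_t)$. It then observes

$$Z_t\sim\xi_{i_t},\qquad Y_t=\langle Z_t,\theta\rangle+\eta_t .$$

The noises $\eta_t$ are i.i.d., $\sigma_2$-subgaussian and independent of the generator's draws. Let $\psi_i\in\mathbb R^d$ be the mean of $\xi_i$, and let $\mu_i=\langle\psi_i,\theta\rangle$. We assume the following.

- **(A1)** $\|\theta\|\le1$, $\|\psi_i\|\le1$, and the $\psi_i$ span a subspace of dimension at most $r$, where $1\le r\le\min\{d,M\}$.
- **(A2)** For every $v$ and $Z\sim\xi_i$, the variable $\langle v,Z-\psi_i\rangle$ is $\sigma_1\|v\|$-subgaussian. Its fourth moment is at most $9$ times its squared variance.

Gaussian treatments with arbitrary covariances $\Sigma_i\preceq\sigma_1^2I$ satisfy (A2). The theory in [1] instead assumes bounded treatments that are subgaussian along $\theta$. The agent knows $\sigma_1,\sigma_2\in(0,1]$. It does not know $\theta$, the $\xi_i$ or their span.

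The regret is $R_T=\mathbb E\sum_t(\max_a\mu_{x_t,a}-\mu_{i_t})$. Its average over a prior is $\mathrm{BR}_T$, and $R_T^*$ is its minimax value under (A1) and (A2). We put $L=\log(edT/\sigma_2)$, and $\widetilde{\mathcal O},\widetilde\Theta$ hide powers of $L$. The tuning constant $c$ is a sufficiently large absolute constant. The symbol $\lesssim$ hides absolute constants that do not depend on $c$.

## 4 Methodology: Elimination with Shared Treatment Information

Both of our algorithms place an estimator inside one elimination scheme.

> **Algorithm 1 (Elimination).** For $\ell=1,\dots,\lceil\log_2T\rceil$, keep a separate copy of the estimator with accuracy $\varepsilon=2^{-\ell}$. Each context starts at level $1$ with all prompts active.
>
> 1. When a context at level $\ell$ arrives, let the level-$\ell$ estimator pull one of its active prompts.
> 2. Once all its active prompts have reported estimates, remove those more than $2\varepsilon$ below the best estimate. Move the context to level $\ell+1$.
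> 3. After the last level, play any surviving prompt.

### 4.1 Ridge Estimator

The first estimator fits the reward in all $d$ coordinates, but evaluates the fit only at averages of treatments. Averaging suppresses the directions that prompts do not move.

> **Algorithm 2 (Ridge).** Set $n_0=\lceil cL\sigma_1^2/\varepsilon^2\rceil$, $m=cL\sigma_2^2/\varepsilon^2$, $V=\sigma_2^2I$ and $b=0$. Each context handles its active prompts in a fixed order, and all contexts share $(V,b)$.
>
> 1. Pull the current pair in batches of sizes $n_0,2n_0,4n_0,\dots$
> 2. When a batch is complete, add its $\sum ZZ^\top$ to $V$ and its $\sum YZ$ to $b$. Let $\bar Z$ be its mean treatment.
> 3. If $\|\bar Z\|_{V^{-1}}^2\le1/m$, report $\bar Z^\top V^{-1}b$ and move to the next prompt.

### 4.2 Split-Sample Estimator

The second estimator, for $C=1$, measures a few *anchor* prompts accurately and predicts the others from them. It always multiplies independent averages. The noise in such a product scales as $\sqrt d$, whereas a squared average has a bias that scales as $d$.

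> **Algorithm 3 (Split-Sample).** Given a bound $\bar r\ge r$, set
> $$\lambda=\frac{\varepsilon^2}{cL},\quad h=\sqrt d+\bar r,\quad s=\Big\lceil\bar r\log_2\Big(1+\frac K\lambda\Big)\Big\rceil,$$
> $$n=\Big\lceil\frac{c\sigma_1^2hL}{\lambda}\Big\rceil,\qquad n'=\Big\lceil\frac{c\sigma_1^2hsL+\sigma_2^2}{\lambda}\Big\rceil .$$
> Start with no anchors, $S=\emptyset$. For each active prompt $a$ in turn:
>
> 1. Let $P,Q,y$ have rows $u_b^\top,v_b^\top,y_b$ for $b\in S$, and compute
> $$D=\lambda I+QP^\top,\qquad\Gamma=I-P^\top D^{-1}Q,\qquad\hat\theta=P^\top D^{-1}y.$$
> 2. Pull $a$ in two batches of size $n$, with mean treatments $z_a,z_a'$.
> 3. If $z_a^\top\Gamma z_a'\le2\lambda$, report $\langle z_a,\hat\theta\rangle$.
> 4. Otherwise pull $a$ in two batches of size $n'$, with mean treatments $u_a,v_a$. Report the mean reward $y_a$ of the second batch, and add $a$ to $S$.

When $S=\emptyset$ we take $\Gamma=I$ and $\hat\theta=0$. If $D$ is singular we use its pseudoinverse. The vector $\hat\theta$ is a ridge estimate in which $u_b$ is the instrument for $v_b$. Both algorithms run in polynomial time.

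## 5 Theoretical Guarantees

We first treat independent priors and then the worst case. Appendix A contains all proofs.

### 5.1 Regret Analysis for `foGAMBITTS`

Suppose that the treatment densities and $\theta$ are drawn independently from known priors, that (A1) and (A2) hold almost surely, and that $\eta_t$ has a known density. At each round, `foGAMBITTS` draws a generator with means $\tilde\psi$ and a vector $\tilde\theta$ from their posteriors. It plays $\arg\max_a\langle\tilde\psi_{x_t,a},\tilde\theta\rangle$.

**Theorem 1.** *For all such priors, `foGAMBITTS` satisfies*

$$\mathrm{BR}_T\lesssim\big(CK+\sigma_1\sqrt{CKT}+\sigma_2r\sqrt T\big)\log(eT/\sigma_2).$$

The dimension is absent even from the logarithm. The proof uses (A2) only for subgaussianity along $\theta$, so it also covers the linear model of [1] under our normalization.

### 5.2 Regret Analysis for the Elimination Algorithms

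**Theorem 2.** *Algorithm 1 with the ridge estimator satisfies*

$$R_T\le\widetilde{\mathcal O}\Big(CK+\sigma_1\sqrt{CKT}+\sigma_2\sqrt{rT}+\sigma_2\sqrt{CK\min\{d,T\}}\Big).$$

This holds in every environment, with no prior and no knowledge of $r$. The term $\sigma_2d\sqrt T$ of (1) has become $\sigma_2\sqrt{rT}$ plus a one-time cost of at most $\sigma_2\sqrt{dCK}$.

**Theorem 3.** *For $C=1$, Algorithm 1 with the split-sample estimator satisfies*

$$R_T\le\widetilde{\mathcal O}\Big(K+\sigma_2\sqrt{rT}+\sigma_1\sqrt{(\sqrt d+\bar r)(K+\bar r^2)\,T}\Big).$$

*For $\bar r=\sqrt{\min\{d,K\}}$, the last term is at most $2\sigma_1d^{1/4}\sqrt{KT}$.*

### 5.3 Minimax Regret

Let $C=1$. An agent who knows $\theta$ faces a $K$-armed bandit with noise $\sigma_1$, and attains $\widetilde{\mathcal O}(K+\sigma_1\sqrt{KT})$. An agent who knows the generator faces an $r$-dimensional linear bandit, and attains $\widetilde{\mathcal O}(K+(\sigma_1+\sigma_2)\sqrt{rT})$ [17, Chapters 7 and 22]. These costs sum to the order of $R_{\rm add}$ below. We also define an interaction term:

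$$R_{\rm add}=K+\sigma_1\sqrt{KT}+\sigma_2\sqrt{rT},\qquad R_{\rm int}=\sqrt{KT}\,\min\Big\{\sigma_1d^{1/4},\ \sigma_2,\ \sigma_2\sqrt{d/T}\Big\}.$$

**Theorem 4.** *For $C=1$ and every $r$, we have $R_T^*\gtrsim R_{\rm add}+R_{\rm int}$. The bound $R_T^*\gtrsim R_{\rm int}$ holds already for $r=1$ and Gaussian treatments with known covariance $\sigma_1^2I$.*

In the hard instance, one prompt shifts the treatment slightly along $\theta$. The three entries of the minimum are the three ways to find it. The agent can detect that its mean treatment is nonzero, detect that its mean reward is positive, or project its treatments on an estimate of $\theta$. Running whichever of our two algorithms has the smaller bound gives the following.

**Corollary 1.** *Let $C=1$. If $r\le\sqrt{\min\{d,K\}}$, then*

$$R_T^*=\widetilde\Theta\big(R_{\rm add}+R_{\rm int}\big).$$

*The same holds for every $r$ if $\sigma_1d^{1/4}\ge\sigma_2\min\{1,\sqrt{d/T}\}$.*

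When $r=\min\{d,K\}$, we have $R_{\rm int}\le\sigma_2\sqrt{rT}$. This is why a bound stated in terms of $d$ alone, such as (1), cannot show the interaction.

## 6 Illustrative Examples

The examples below are consequences of Corollary 1 with $r=1$, and are stated up to logarithms. We report no simulations.

**The costs do not add.** Take $\sigma_2=1$, $\sigma_1=K^{-1/2}$ and $d=T=K^2$. The regret is at most $\sqrt T$ if the generator is known, if the reward is known, or on average under any independent priors. The minimax regret is $T^{3/4}$, the same as for an agent who never looks at the treatment. A gap remains for normalized embeddings, with $\mathbb E\|Z\|^2\le2$. For $\sigma_2=1$, $\sigma_1=d^{-1/2}$, $K=d^{3/4}$ and $T=d^{3/2}$, it is $\sqrt T$ against $T^{7/12}$.

**A plateau.** Suppose $\sigma_1d^{1/4}\le\sigma_2$, and let $T_0=(\sigma_2/\sigma_1)^2$. Beyond $K+\sigma_2\sqrt T$, the minimax regret passes through three phases.

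| Horizon | Remaining regret |
|---|---|
| $T\le T_0\sqrt d$ | $\sigma_1d^{1/4}\sqrt{KT}$ |
| $T_0\sqrt d\le T\le T_0d$ | $\sigma_2\sqrt{dK}$ |
| $T\ge T_0d$ | $\sigma_1\sqrt{KT}$ |

**How large may the embedding be?** Suppose $K$ is large, $\sigma_1\ll\sigma_2$, and the term $K$ is negligible. Observing the treatment then beats the standard rate $\sigma_2\sqrt{KT}$ exactly when

$$d\ll\max\big\{T,\ (\sigma_2/\sigma_1)^4\big\}.$$

The sufficient condition from (1) was $d\ll\sqrt K$.

## 7 Discussion and Future Work

Coordinates that prompts cannot steer are much cheaper than (1) suggests, which gives an analyst room to use a generous embedding. They are not free, and an analysis under independent priors cannot reveal their cost.

Several questions remain. Our bounds do not match for general ranks between $\sqrt{\min\{d,K\}}$ and $\min\{d,K\}$. Theorems 1 and 2 allow many contexts, but we determine the minimax rate only for one. Contexts can share evidence about the same direction, so we do not expect the general rate to follow by replacing $K$ with $CK$. It is also open whether a computationally efficient posterior sampler, with a dependent prior, attains Corollary 1.

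## A Further Theoretical Discussion

The appendix is organized as follows:

- Appendix A.1 proves Theorem 1.
- Appendix A.2 gives two lemmas shared by the elimination algorithms.
- Appendices A.3 and A.4 prove Theorems 2 and 3.
- Appendix A.5 proves Theorem 4.

### A.1 Upper Regret Bound for `foGAMBITTS`

We use two standard facts about linear regression.

**Lemma 1** ([18, Theorem 2 and Lemma 11]). *Let $\phi_t\in\mathbb R^r$ be predictable, with $\|\phi_t\|\le1$. Let $Y_t-\langle\phi_t,\theta\rangle$ be conditionally $\sigma$-subgaussian, with $\|\theta\|\le1$. Put $\Lambda_t=\sigma^2I+\sum_{s<t}\phi_s\phi_s^\top$ and $\hat\theta_t=\Lambda_t^{-1}\sum_{s<t}Y_s\phi_s$. With probability at least $1-1/T$, for all $t\le T$,*

$$\|\hat\theta_t-\theta\|_{\Lambda_t}\le\sigma+\sigma\sqrt{2\log T+r\log(1+T/\sigma^2)} .$$

*Moreover, $\sum_{t\le T}\min\{1,\|\phi_t\|^2_{\Lambda_t^{-1}}\}\le2r\log(1+T/\sigma^2)$.*

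**Proof of Theorem 1.** Let $\sigma^2=\sigma_1^2+\sigma_2^2$ and $L_0=\log(eT/\sigma_2)$. Let $\mathcal D_t$ be the history before round $t$. In it, pair $i$ has $n_i$ pulls and sample means $\bar Z_i,\bar Y_i$. Define $\Lambda_t,\hat\theta_t$ as in Lemma 1, with $\phi_s=\psi_{i_s}$. They are functions of $(\mathcal D_t,\psi)$ alone.

Call a triple $(\mathcal D_t,\psi,\theta)$ *typical* if, for all $i$ with $n_i\ge1$ and suitable absolute constants,

$$|\langle\bar Z_i-\psi_i,\theta\rangle|\lesssim\sigma_1\sqrt{L_0/n_i},\qquad|\bar Y_i-\langle\psi_i,\theta\rangle|\lesssim\sigma\sqrt{L_0/n_i},\tag{2}$$

$$|\langle\psi_i,\hat\theta_t-\theta\rangle|\lesssim\sigma\sqrt{rL_0}\,\|\psi_i\|_{\Lambda_t^{-1}}.\tag{3}$$

The true triple is typical with probability $1-\mathcal O(1/T)$. For (2), take a union bound over pairs and sample sizes. For (3), apply Lemma 1 within the span of the $\psi_i$.

The likelihood factors into a treatment part and a reward part, so the posterior is a product. Given $\mathcal D_t$, the variables $\psi,\tilde\psi,\theta,\tilde\theta$ are therefore independent. Hence

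$$(\mathcal D_t,\psi,\theta),\qquad(\mathcal D_t,\psi,\tilde\theta),\qquad(\mathcal D_t,\tilde\psi,\tilde\theta)$$

have the same law, and all three are typical with probability $1-\mathcal O(1/T)$. The middle triple is the only place where independence of the priors is needed.

Write $i=i_t$. Since the first and third triples have the same law, the expected regret of round $t$ is $\mathbb E g_t$, where

$$g_t=\langle\tilde\psi_i,\tilde\theta\rangle-\langle\psi_i,\theta\rangle\le2.$$

Suppose that the triples are typical and $n_i\ge1$. If $\sigma_1\ge\sigma_2$, the second bound in (2) gives $g_t\lesssim\sigma_1\sqrt{L_0/n_i}$. Otherwise,

$$g_t=\langle\tilde\psi_i-\bar Z_i,\tilde\theta\rangle+\langle\bar Z_i-\psi_i,\tilde\theta\rangle+\langle\psi_i,\tilde\theta-\theta\rangle\lesssim\sigma_1\sqrt{L_0/n_i}+\sigma_2\sqrt{rL_0}\,\|\psi_i\|_{\Lambda_t^{-1}}.$$

The first two terms use (2) for the third and second triples. The last uses (3) for the first two triples, which share $\hat\theta_t$ and $\Lambda_t$.

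There are $\mathcal O(ML_0)$ rounds with $n_i=0$ or $\|\psi_i\|_{\Lambda_t^{-1}}>1$. Over the other rounds, Cauchy–Schwarz and Lemma 1 give $\sum_tn_{i_t}^{-1/2}\le2\sqrt{MT}$ and $\sum_t\|\psi_{i_t}\|_{\Lambda_t^{-1}}\lesssim\sqrt{rTL_0}$. Atypical triples contribute $\mathcal O(1)$ in total. ∎

### A.2 Concentration and Elimination

A random vector is $\tau$-subgaussian if its inner product with every unit vector is $\tau$-subgaussian. Below we apply the next lemma $\mathcal O(T^3)$ times per level, so all its conclusions at a level hold together with probability $1-\mathcal O(1/T)$.

**Lemma 2.** *Let $\zeta,\zeta'$ be independent $\tau$-subgaussian vectors, and let $F$ be a fixed matrix. With probability at least $1-T^{-5}$,*

$$\|F\zeta\|\lesssim\tau\sqrt L\,\|F\|_F,\qquad|\zeta'^\top F\zeta|\lesssim\tau^2L\,\|F\|_F .$$

**Proof.** Let $g$ be standard Gaussian and $u^2=1/(2\tau^2\|F\|_F^2)$. Then

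$$\mathbb Ee^{u^2\|F\zeta\|^2/2}=\mathbb Ee^{ug^\top F\zeta}\le\mathbb Ee^{u^2\tau^2\|F^\top g\|^2/2}\le\sqrt2 .$$

Markov's inequality gives the first bound. For the second, condition on $\zeta$ and apply the first bound to $\zeta'$ and the row $(F\zeta)^\top$. ∎

**Lemma 3.** *Suppose that, at each level, all reports are within $\varepsilon$ of the true means with probability $1-\mathcal O(1/T)$. Suppose also that the expected number of pulls at that level is at most $\alpha/\varepsilon^2+\beta/\varepsilon+\gamma$. Then $R_T\lesssim L(\sqrt{\alpha T}+\beta+\gamma+1)$.*

**Proof.** Inaccurate reports contribute $\mathcal O(L)$. If all reports are accurate, optimal prompts survive, and the survivors of level $\ell$ have gap at most $4\cdot2^{-\ell}$. Pulls at accuracy $\varepsilon$ thus cost at most $8\varepsilon$ each, and pulls after the last level cost at most $4/T$ each. Finally, $\varepsilon\min\{T,\alpha/\varepsilon^2\}\le\sqrt{\alpha T}$. ∎

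### A.3 Upper Regret Bound for the Ridge Estimator

Draw in advance the treatments and noises for every potential batch at every level. Fix a level and condition on all draws for lower levels, whose runs do not depend on this one. The schedule of the current level then depends only on its own treatments.

Number its completed batches $j=1,2,\dots$ in order of completion. There are $\mathcal O(ML)$ of them. Given the earlier batches, the existence, pair $i$ and size $n_j$ of batch $j$ are determined, and its treatments are i.i.d. from $\xi_i$. For that pair, write

$$p=\|\psi_i\|^2_{V^{-1}},\qquad q=\mathbb E_{Z\sim\xi_i}\|Z\|^2_{V^{-1}}.$$

Let $p_j^-,q_j^-$ and $p_j^+,q_j^+$ be their values just before and just after batch $j$ is added. Both decrease as $V$ grows.

The second bound below is an elliptical potential lemma that charges only for the span of the means, although $V$ is built from noisy treatments.

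**Lemma 4.**

$$\mathbb E\sum_jn_j\min\{1,q_j^+\}\lesssim dL,\qquad\mathbb E\sum_j\frac{n_jp_j^+}{1+q_j^-}\lesssim rL .$$

**Proof.** Add the treatments one at a time. For the next treatment $Z$, let $W=\|Z\|^2_{V^{-1}}$, and take expectations given the preceding treatments. Then $\mathbb EW=q$, and within batch $j$ we have $q_j^+\le q\le q_j^-$ and $p\ge p_j^+$.

By (A2) and Minkowski's inequality, $\|\langle v,Z\rangle\|_{L^4}\le2\|\langle v,Z\rangle\|_{L^2}$ for every $v$. Writing $W$ as a sum of squared linear forms gives $\mathbb EW^2\le16q^2$. The quantity $\log\det V$ increases by $\log(1+W)\ge W/(1+W)$. By Cauchy–Schwarz,

$$\mathbb E\frac W{1+W}\ge\frac{q^2}{q+\mathbb EW^2}\ge\frac{\min\{1,q\}}{17}.$$

For the second bound, let the columns of $B$ be an orthonormal basis of the span of the means. Put $H=B^\top V^{-1}B$ and $g=B^\top V^{-1}Z$. The update replaces $H$ by $H-gg^\top/(1+W)$, so $-\log\det H$ increases by at least $\|g\|^2_{H^{-1}}/(1+W)$. This expression is jointly convex in $(g,W)$. Since $\psi_i=BB^\top\psi_i$, we have $\mathbb Eg=HB^\top\psi_i$, and Jensen's inequality gives

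$$\mathbb E\frac{\|g\|^2_{H^{-1}}}{1+W}\ge\frac{\|\mathbb Eg\|^2_{H^{-1}}}{1+q}=\frac p{1+q}.$$

The total increases of the two potentials are at most $d$ and $r$ times $\log(\|V\|/\sigma_2^2)$, evaluated at the final $V$. This logarithm has expectation $\mathcal O(L)$, because $\mathbb E\|V\|\le\sigma_2^2+T(1+d)$. ∎

**Proof of Theorem 2.** *Accuracy.* The error of a report is

$$\langle\bar Z-\psi_i,\theta\rangle-\sigma_2^2\bar Z^\top V^{-1}\theta+\sum_s(\bar Z^\top V^{-1}Z_s)\eta_s,$$

where the sum runs over the samples in $V$. By Lemma 2, the first term is $\mathcal O(\sigma_1\sqrt{L/n_0})$ for all batches. The second is at most $\sigma_2\|\bar Z\|_{V^{-1}}$ in absolute value. Given all treatments, the third is $\sigma_2\|\bar Z\|_{V^{-1}}$-subgaussian. Since $\|\bar Z\|^2_{V^{-1}}\le1/m$, the total is $\mathcal O(\varepsilon/\sqrt c)$ with the required probability.

*Number of pulls.* After batch $j$ is added, $V\succeq n_j\bar Z\bar Z^\top$. Its test can therefore fail only if $n_j<m$, and each pair uses $\mathcal O(n_0+m)$ pulls. Lemma 3 gives

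$$R_T\le\widetilde{\mathcal O}\big(M+(\sigma_1+\sigma_2)\sqrt{MT}\big).\tag{4}$$

We now count more carefully. The first three batches of all pairs cost at most $7Mn_0$ pulls. Every later batch, complete or not, is opened by the failure of some batch $j$ with $n_j<m$, and costs at most $2n_j$. This batch $j$ has two immediate predecessors $j''<j'$ from the same pair, with

$$n_j=2n_{j'}=4n_{j''},\qquad p_j^-\le p_{j'}^+,\qquad q_j^-\le q_{j'}^-\le q_{j''}^+ .$$

Adding a batch only decreases $\|\bar Z\|_{V^{-1}}$. By Markov's inequality, batch $j$ therefore fails with conditional probability at most $\min\{1,m(p_j^-+q_j^-/n_j)\}$.

If $q_{j''}^+>1$, bound its expected cost by $2n_j\le2\sqrt{mn_j}$. Otherwise $1+q_{j'}^-\le2$, and we bound the cost by $2mn_jp_j^-+2\min\{n_j,mq_j^-\}$. In both cases, it is at most

$$8m\,\frac{n_{j'}p_{j'}^+}{1+q_{j'}^-}+4\sqrt{m\,n_{j''}\min\{1,q_{j''}^+\}} .$$

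Sum over $j$. By Lemma 4 and Cauchy–Schwarz, the expected number of pulls is $\mathcal O(Mn_0+mrL+L\sqrt{mMd})$. Lemma 3 now applies with

$$\alpha=\widetilde{\mathcal O}(\sigma_1^2M+\sigma_2^2r),\qquad\beta=\widetilde{\mathcal O}(\sigma_2\sqrt{Md}),\qquad\gamma=\mathcal O(M).$$

Taking the smaller of the resulting bound and (4) proves the theorem. ∎

### A.4 Upper Regret Bound for the Split-Sample Estimator

Fix a level, condition on the earlier ones, and draw all four batches of every prompt in advance. Write

$$u_a=\psi_a+\omega_a,\quad v_a=\psi_a+\omega_a',\quad z_a=\psi_a+\zeta_a,\quad z_a'=\psi_a+\zeta_a',\quad y_a=\langle v_a,\theta\rangle+e_a .$$

All these noises are independent. The $\omega$'s are $\rho$-subgaussian, the $\zeta$'s are $\tau$-subgaussian and the $e_a$ are $\sqrt\lambda$-subgaussian, where

$$\rho^2=\frac\lambda{chsL},\qquad\tau^2=\frac\lambda{chL}.$$

Let $\Pi$ project onto $\mathcal W=\operatorname{span}\{\theta,\psi_1,\dots,\psi_K\}$, which has dimension at most $h$. Lemma 2 gives, for all $a$ and $b$,

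$$|\langle\omega_a,\omega_b'\rangle|\lesssim\rho^2L\sqrt d,\qquad\|\Pi\omega_a\|^2\lesssim\rho^2Lh,\qquad\|\omega_a\|^2\lesssim\rho^2Ld .$$

The last two bounds also hold for $\omega_a'$.

For an anchor set $S$, write $P=\Psi+\Omega$ and $Q=\Psi+\Omega'$, where $\Psi$ has rows $\psi_b^\top$. Bound operator norms by Frobenius norms and use $d\le h^2$. For large $c$, we obtain simultaneously for all $|S|\le s$

$$\|\Omega'\Omega^\top\|\le\frac\lambda{10},\qquad\|\Omega\Pi\|,\|\Omega'\Pi\|\le\frac{\sqrt\lambda}{10},\qquad\|\Omega\|_F,\|\Omega'\|_F\le\sqrt{\lambda h}.\tag{5}$$

The noiseless version of $\Gamma$ is $\Gamma_0=\lambda(\lambda I+\Psi^\top\Psi)^{-1}$. Put $w(z)^2=z^\top\Gamma_0z$. The two matrices may be far apart in norm, but they agree within a constant factor as forms on $\mathcal W$.

**Lemma 5.** *Under (5), $D$ is invertible, and for all $z,z'\in\mathcal W$:*

1. $|z^\top(\Gamma-\Gamma_0)z'|\le\frac12w(z)w(z')$;
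2. $\|\Gamma z\|,\|\Gamma^\top z\|\le4\sqrt h\,w(z)$;
3. $\|D^{-\top}Pz\|\le2w(z)/\sqrt\lambda$;
4. $\|\Gamma\|_F\le9h$ and $\|P^\top D^{-1}\|_F\le4\sqrt{h/\lambda}$.

**Proof.** Let $G=\lambda I+\Psi\Psi^\top$. Then $\|G^{-1/2}\|\le\lambda^{-1/2}$, $\|G^{-1/2}\Psi\|\le1$ and $\|G^{-1/2}\Psi\|_F^2\le r\le h$. We have

$$D-G=\Psi\Omega^\top+\Omega'\Psi^\top+\Omega'\Omega^\top,\qquad\Psi=\Psi\Pi .$$

Thus (5) gives $\|G^{-1/2}DG^{-1/2}-I\|\le0.3$, and so $\|G^{1/2}D^{-1}G^{1/2}\|\le2$. It also gives $\|G^{-1/2}P\|_F,\|G^{-1/2}Q\|_F\le2\sqrt h$. Part 4 follows, since $\|I\|_F=\sqrt d\le h$.

For $z\in\mathcal W$, put $k=G^{-1}\Psi z$ and $z_\circ=z-\Psi^\top k=\Gamma_0z\in\mathcal W$. Define $k',z_\circ'$ from $z'$ in the same way. Since $\Psi z_\circ'=\lambda k'$,

$$z^\top\Gamma_0z'=z_\circ^\top z_\circ'+\lambda k^\top k'.\tag{6}$$

In particular, $\|z_\circ\|\le w(z)$ and $\sqrt\lambda\|k\|\le w(z)$. Next, define the residuals

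$$f=Pz-D^\top k=\Omega z_\circ-\Psi\Omega'^\top k-\Omega\Omega'^\top k,$$
$$f'=Qz'-Dk'=\Omega'z_\circ'-\Psi\Omega^\top k'-\Omega'\Omega^\top k'.$$

By (5), $\|G^{-1/2}f\|\le0.3\,w(z)$ and $\|G^{-1/2}f'\|\le0.3\,w(z')$.

Part 3 follows from $D^{-\top}Pz=k+D^{-\top}f$. Part 2 follows from

$$\Gamma z'=z_\circ'-\Omega^\top k'-P^\top D^{-1}f',\qquad\Gamma^\top z=z_\circ-\Omega'^\top k-Q^\top D^{-\top}f.$$

Finally, substitute $Pz=D^\top k+f$ and $Qz'=Dk'+f'$ into $z^\top\Gamma z'$ and expand:

$$z^\top\Gamma z'=(z_\circ-\Omega'^\top k)^\top(z_\circ'-\Omega^\top k')+\lambda k^\top k'-f^\top D^{-1}f'.$$

Subtracting (6) leaves three terms that are each at most $0.1\,w(z)w(z')$ in absolute value, and one that is at most $0.18\,w(z)w(z')$. This proves part 1. ∎

**Proof of Theorem 3.** When prompt $a$ is examined, $\Gamma$ and $\hat\theta$ are independent of $\zeta_a,\zeta_a'$. The set $S$ and the matrices $P,Q$ depend only on treatments, so they are independent of the reward noises. Write $e=(e_b)_{b\in S}$. Conditional applications of Lemma 2 give, for every $a$,

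$$|z_a^\top\Gamma z_a'-\psi_a^\top\Gamma\psi_a|\lesssim\tau\sqrt L\,\big(\|\Gamma\psi_a\|+\|\Gamma^\top\psi_a\|\big)+\tau^2L\|\Gamma\|_F,\tag{7}$$

$$|\langle\zeta_a,\hat\theta\rangle|\lesssim\tau\sqrt L\,\|\hat\theta\|,\qquad|y_a-\mu_a|\lesssim\sqrt{\lambda L},\tag{8}$$

$$|\psi_a^\top P^\top D^{-1}e|\lesssim\sqrt{\lambda L}\,\|D^{-\top}P\psi_a\|,\qquad\|P^\top D^{-1}e\|\lesssim\sqrt{\lambda L}\,\|P^\top D^{-1}\|_F.\tag{9}$$

We work on the event, of probability $1-\mathcal O(1/T)$, that (5) and (7)–(9) hold.

*Number of anchors.* Suppose $|S|\le s$, and write $w=w(\psi_a)$. By Lemma 5, the right side of (7) is $\mathcal O(w\sqrt{\lambda/c}+\lambda/c)$. For large $c$, the error in (7) is thus at most $w^2/8+\lambda/4$. Part 1 of the lemma then gives

$$\tfrac38w^2-\tfrac\lambda4\le z_a^\top\Gamma z_a'\le\tfrac{13}8w^2+\tfrac\lambda4 .$$

Hence a new anchor has $w^2>\lambda$, and every other prompt has $w^2\le6\lambda$.

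A new anchor multiplies $\det(I+\Psi^\top\Psi/\lambda)$ by $1+w^2/\lambda>2$. This determinant never exceeds $(1+K/\lambda)^r$. By induction, $|S|\le r\log_2(1+K/\lambda)\le s$ throughout.

*Accuracy.* For anchors, (8) bounds the error by $\mathcal O(\sqrt{\lambda L})$. For the other prompts, $y=Q\theta+e$ gives $\hat\theta=\theta-\Gamma\theta+P^\top D^{-1}e$. Since $w(\theta)\le1$, Lemma 5 and (9) give $\|\hat\theta\|\lesssim\sqrt{hL}$. The error is

$$\langle z_a,\hat\theta\rangle-\mu_a=\langle\zeta_a,\hat\theta\rangle-\psi_a^\top\Gamma\theta+\psi_a^\top P^\top D^{-1}e .$$

The first term is $\mathcal O(\tau L\sqrt h)$ by (8). The second is at most $\frac32\sqrt{6\lambda}$ in absolute value, by part 1 of Lemma 5. The third is $\mathcal O(\sqrt{\lambda L})$ by (9) and part 3. Every error is therefore $\mathcal O(\sqrt{\lambda L})=\mathcal O(\varepsilon/\sqrt c)$.

*Number of pulls.* The level uses at most

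$$2Kn+2|S|n'\le\widetilde{\mathcal O}\Big(K+\frac{\sigma_1^2h(K+\bar r^2)+\sigma_2^2r}{\varepsilon^2}\Big)$$

pulls. The exceptional event adds $\mathcal O(1)$ in expectation. Lemma 3 completes the proof. ∎

### A.5 Lower Regret Bound

**Proof of Theorem 4.** It suffices to prove each term separately. We take $\eta_t\sim\mathcal N(0,\sigma_2^2)$, and write $\mathbf e_j$ for the coordinate vectors.

*The additive terms.* These come from ordinary bandits. For $2\le k\le T$, a $k$-armed Gaussian bandit with noise $\sigma$ has minimax regret $\Omega(\sigma\sqrt{kT})$, even over mean vectors of norm at most $\sigma$ [17, proof of Theorem 15.2, with the gap halved].

- Taking $\theta=\mathbf e_1$ and $\xi_a=\mathcal N(\mu_a\mathbf e_1,\sigma_1^2I)$ gives $\sigma_1\sqrt{KT}$.
- For $r\ge2$, the deterministic treatments $\mathbf e_{\min\{a,r\}}$ give $\sigma_2\sqrt{rT}$. For $r=1$, use the treatments $\mathbf e_1$ and $0$, and the usual two-point test between $\theta=\pm\sigma_2T^{-1/2}\mathbf e_1$.
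- Let $\theta=\mathbf e_1$, let one uniformly random prompt deliver $\mathbf e_1$, and let the others deliver $0$. Finding that prompt takes $\Omega(K)$ rounds in expectation.

*The interaction term.* Let

$$n=\Big\lfloor\frac{3T}{2K}\Big\rfloor,\quad\delta=\frac1{10}\min\Big\{\sigma_1d^{1/4},\sigma_2,\sigma_2\sqrt{d/T}\Big\},\quad\Delta=\frac\delta{\sqrt n},\quad\kappa=\frac{\delta^2}{\sigma_1^2}.$$

Draw $\theta\sim\mathcal N(0,\nu I)$ with $\nu=1/(100d)$. Call $\theta$ *admissible* if $10^{-6}\le\|\theta\|^2\le1$. This has probability at least $0.97$, by Markov's inequality and the Chernoff bound $\mathbb P(\chi_d^2\le ud)\le(eu)^{d/2}$.

Under $\mathbb P_0$, every prompt has treatment law $\mathcal N(0,\sigma_1^2I)$. We call the resulting observations $(Z,Y)$ *null samples*. Under $\mathbb P_a$, prompt $a$ instead has law $\mathcal N(\Delta\theta,\sigma_1^2I)$. For admissible $\theta$, this environment satisfies (A1) and (A2) with rank one.

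Fix an agent, and let $N_a$ count its pulls of $a$. Choose $a$ with $\mathbb E_0N_a\le T/K$. Markov's inequality gives $\mathbb P_0(N_a\le n)\ge1/3$. The event $\{N_a\le n\}$ is determined by the agent's randomness, the first $n$ samples of $a$, and one stream of $T$ null samples that serves all other prompts. It remains to compare the laws of these fixed-size data.

Apply to the $n$ samples of $a$ an orthogonal $n\times n$ matrix whose first row is $n^{-1/2}(1,\dots,1)$. Given $\theta$, this produces $n-1$ null samples and one independent sample $(Z,Y)$. Here $Y=\langle Z,\theta\rangle+\eta$, and $Z$ has mean $0$ under $\mathbb P_0$ and mean $\delta\theta$ under $\mathbb P_a$.

Let $\mathcal D$ collect all the null samples, of which there are at most $2T$, and let $X$ be their treatment matrix. The pair $(\theta,\mathcal D)$ has the same law under both measures, and

$$\theta\mid\mathcal D\sim\mathcal N(\bar\theta,\Sigma),\qquad\Sigma=\big(\nu^{-1}I+X^\top X/\sigma_2^2\big)^{-1}\preceq I/d.$$

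Since $\nu I-\Sigma\preceq\nu^2X^\top X/\sigma_2^2$,

$$\kappa\,\mathbb E\|\bar\theta\|^2=\kappa\,\mathbb E\operatorname{tr}(\nu I-\Sigma)\le\frac{2\delta^2T}{d\sigma_2^2}\le0.02.\tag{10}$$

We bound the divergence from $\mathbb P_0$ to $\mathbb P_a$ by the chain rule. Given $\mathcal D$, the two laws of $Z$ are $\mathcal N(0,\sigma_1^2I)$ and $\mathcal N(\delta\bar\theta,\sigma_1^2(I+\kappa\Sigma))$. Using $\log(1+u)-u/(1+u)\le u^2/2$ on the eigenvalues of $\kappa\Sigma$, their divergence is at most

$$\frac{\kappa^2}{4d}+\frac\kappa2\|\bar\theta\|^2.\tag{11}$$

Now condition on $Z$ as well. Under $\mathbb P_0$, the posterior of $\theta$ is unchanged. Under $\mathbb P_a$, it becomes $\mathcal N(\bar\theta',\Sigma')$, where

$$\Sigma'=(\Sigma^{-1}+\kappa I)^{-1},\qquad\bar\theta'=\bar\theta+\Sigma'\big(\delta Z/\sigma_1^2-\kappa\bar\theta\big).$$

Couple the two Gaussian laws of $\langle Z,\theta\rangle$ through a common standard normal. By convexity of the divergence and $(\sqrt u-\sqrt v)^2\le u-v$ for $u\ge v$, the two laws of $Y$ have divergence at most

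$$\frac{\langle Z,\bar\theta'-\bar\theta\rangle^2+Z^\top(\Sigma-\Sigma')Z}{2\sigma_2^2}.$$

Average over $Z\sim\mathcal N(0,\sigma_1^2I)$. Since $\Sigma-\Sigma'\preceq\kappa\Sigma^2$, the second term in the numerator has mean at most $\delta^2$. Odd moments of $Z$ vanish and $\Sigma'\preceq I/d$, so the first term has mean

$$\frac{\delta^2}{\sigma_1^4}\,\mathbb E(Z^\top\Sigma'Z)^2+\kappa^2\sigma_1^2\|\Sigma'\bar\theta\|^2\le3\delta^2+\delta^2\kappa\|\bar\theta\|^2 .$$

Together with (10) and (11), this bounds the total divergence by

$$\frac{\kappa^2}{4d}+0.01+\frac{\delta^2}{2\sigma_2^2}(4+0.02)<0.04,$$

because $\kappa^2/d\le10^{-4}$ and $\delta^2/\sigma_2^2\le10^{-2}$. By Pinsker's inequality, the total variation distance is below $0.15$. Hence

$$\mathbb P_a(N_a\le n,\ \theta\text{ admissible})\ge\tfrac13-0.15-0.03>0.15 .$$

On this event, the agent pulls other prompts at least $T/4$ times, and each such pull loses $\Delta\|\theta\|^2\ge10^{-6}\Delta$. Some admissible $\theta$ therefore has

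$$R_T\gtrsim\Delta T\ge\delta\sqrt{2KT/3}\gtrsim R_{\rm int}.\qquad∎$$
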